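# What Can Be Negotiated Locally? A Characterisation and a Sharp Limit for Envy

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents can reallocate indivisible resources through a sequence of deals, each judged only by those who take part in it. We ask which goals can be guaranteed in this way, in every society and for every order of deals. For monotonic, subadditive or additive utility functions, we prove that a goal which does not depend on names can be guaranteed if and only if it is met by all allocations that maximise some sum of scores. Here an agent's score lies in an ordered vector space and depends only on how that agent values the subsets of its own bundle.

We then determine how far envy can be reduced when all resources stay allocated and there is no money. With monotonic utilities, bilateral deals can ensure that envy towards a bundle of $y$ resources disappears once $\lceil y/2\rceil$ of them are removed. No local criterion can ensure $\lceil y/2\rceil-1$, even for large bundles only and even with submodular utilities. A central authority can always ensure $1$. With additive utilities, no local criterion guarantees envy-freeness up to any resource within a factor above $(\sqrt5-1)/2$.

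## 1. Introduction

In distributed resource allocation, groups of agents trade among themselves according to a rule that tells them which deals to accept. Endriss, Maudet, Sadri and Toni (2006) showed that suitable rules lead to optimal allocations whatever the order of the deals. Their rules are *local*: they refer only to the agents involved. They proved convergence for utilitarian welfare, egalitarian welfare and Pareto optimality, and advocated *welfare engineering*, the task of finding such a rule for a given social goal (see also Endriss & Maudet, 2004).

One goal resisted their method. A deal can make a bystander envious, so no local rule can tell whether a deal reduces envy. This does not settle the matter, however. No local rule can tell whether a deal increases egalitarian welfare either, and yet egalitarian optima can be negotiated by way of the leximin ordering. Could a similar detour work for envy?

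Envy-free allocations need not exist, but there is a natural substitute. For monotonic utilities there is always an allocation in which any envy disappears once one resource is removed from the envied bundle (Lipton, Markakis, Mossel, & Saberi, 2004). This property is known as EF1. For additive utilities a detour to EF1 exists: the Nash product can be maximised by local negotiation (Ramezani & Endriss, 2010), and its maximisers are EF1 (Caragiannis et al., 2019). To decide the general case, we need a way of reasoning about all local rules at once.

Our first result provides one. For a range of domains, including the monotonic and the additive functions, every goal that is independent of names and can be guaranteed locally can be guaranteed by maximising a sum of individual scores (Theorem 1). When no such score exists, there is a society in which groups can be called upon to repair violations forever, however they choose their repairs.

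This yields an exact answer for envy. With monotonic utilities, local negotiation can limit envy to half of the envied bundle, rounded up (Theorem 2). It cannot do better by even one resource (Theorem 3). In particular, it cannot guarantee envy-freeness up to any constant number of resources, or any multiplicative approximation of that property. For additive utilities we obtain a barrier for envy-freeness up to *any* resource (EFX) at the factor $(\sqrt5-1)/2$ (Theorem 4). This is the factor that Amanatidis, Markakis and Ntokos (2020) achieve with a centralised algorithm.

Earlier work on envy in negotiation has studied particular rules. Chevaleyre, Endriss and Maudet (2017) obtain convergence using side payments. Liu, Kempe and Micha (2026) show that a rule based on single transfers reaches EF1 for identical additive utilities and may cycle otherwise. Yuen and Suksompong (2023) single out the Nash product among rules that maximise a function of the agents' utilities, whereas we make no assumption on the form of the rule. The closest precedents for Theorem 1 that we know of are in other settings. Lensberg (1987) derives separable objectives from the consistency of bargaining solutions, and Gopalakrishnan, Marden and Wierman (2014) show that potentials are necessary for guaranteeing equilibria in cost sharing.

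Section 2 introduces the framework and Section 3 proves the characterisation. Section 4 treats envy under monotonic utilities, and Section 5 treats additive scenarios. Section 6 concludes.

## 2. Preliminaries

### 2.1 Basic Definitions

A *society* consists of a finite nonempty set of agents, a finite set of resources $\mathcal R$, and a utility function $u_i:2^{\mathcal R}\to\mathbb R$ with $u_i(\emptyset)=0$ for each agent $i$. An *allocation* $A$ partitions $\mathcal R$ into bundles $A(i)$, which may be empty. A *deal* is a pair $(A,A')$ of distinct allocations. It *involves* the agents whose bundles change.

**Definition 1 (States).** *A state is a society together with an allocation. A reallocation of a state is any state of the same society. The substate of a group of agents consists of these agents, their bundles, and their utility functions restricted to the resources that the group holds.*

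Two states are *isomorphic* if they differ only by a renaming of agents and resources.

**Definition 2 (Domains).** *A domain is a nonempty class $\mathcal U$ of utility functions that is closed under renaming resources and under restriction to subsets of the resources. It is extendable if the following holds for every finite $R\neq\emptyset$. Whenever $f$ is defined on the proper subsets of $R$, and its restriction to $2^X$ is in $\mathcal U$ for all $X\subsetneq R$, some choice of $f(R)$ puts $f$ in $\mathcal U$.*

The monotonic functions form an extendable domain, and so do the monotonic subadditive functions. In both cases we can take $f(R)=\max_{X\subsetneq R}f(X)$. The additive functions whose values for single resources lie in a given nonempty set also form an extendable domain.

### 2.2 Local Criteria and Goals

**Definition 3 (Local criteria).** *A criterion for accepting deals is local if the acceptability of $(A,A')$ depends only on the substate of the agents involved and on their new bundles. It is symmetric if it is invariant under renaming agents and resources.*

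This is more generous than the definition of Endriss et al. (2006), where a criterion sees only the participants' names and their utilities before and after the deal. Ours may inspect their values for all subsets of their joint holdings, and hence all envy among them.

**Definition 4 (Goals).** *A goal divides states into good and bad ones, treating isomorphic states alike. A criterion attains the goal in a society if every sequence of acceptable deals is finite and every allocation that admits no acceptable deal is good. It attains the goal on $\mathcal U$ if it does so in every society with utility functions from $\mathcal U$.*

A goal is *pairwise* if a state is bad exactly when one of its two-agent substates is bad.

### 2.3 Measuring Envy

**Definition 5 (Envy count).** *For monotonic utilities and $0<\alpha\le1$, let*
$$\mathrm{env}^{\alpha}_{ij}(A)=\min\{\,|Z| : Z\subseteq A(j),\ \ \alpha\cdot u_i(A(j)\setminus Z)\le u_i(A(i))\,\}.$$

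We omit the superscript when $\alpha=1$. Thus EF1 means that $\mathrm{env}_{ij}(A)\le1$ for all $i,j$. An allocation is *$\alpha$-EFX* if $\alpha\cdot u_i(A(j)\setminus\{r\})\le u_i(A(i))$ for all agents $i,j$ and all $r\in A(j)$. These goals are pairwise.

## 3. Which Goals Can Be Negotiated?

### 3.1 Scores and Traps

**Definition 6 (Types and scores).** *The type of agent $i$ in allocation $A$ is the restriction of $u_i$ to the subsets of $A(i)$, up to renaming resources. Its size is $|A(i)|$. A score is a map $F$ from types to a totally ordered vector space over $\mathbb Q$. We write $sw_F(A)$ for the sum of the scores of the agents' types. The score enforces a goal on $\mathcal U$ if, in every society over $\mathcal U$, all allocations maximising $sw_F$ are good.*

Ordered vector spaces allow for lexicographic priorities, as in the leximin ordering. Note that a type says nothing about how an agent values the bundles of others.

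**Definition 7 (Traps).** *A trap is a society with a nonempty set $\mathcal X$ of allocations that has the following property. For every $A\in\mathcal X$ there is a group whose substate is bad, and replacing this substate by any good reallocation of it gives another allocation in $\mathcal X$.*

A trap does not refer to any criterion. The group may choose its repair using complete knowledge of the society and of all earlier deals, and it will still not escape from $\mathcal X$.

### 3.2 Counting Types

The *census* $[e]$ of a state $e$ is the vector that counts its agents of each type. A *move* is a pair $(e,e')$ in which $e'$ is a reallocation of $e$, and its *effect* is $[e']-[e]$. A set of moves is *cyclic* if the effects of some nonempty finite list of its members, with repetitions allowed, sum to zero. Our first lemma is a standard order extension argument.

**Lemma 1 (Acyclic moves admit a score).** *If a set of moves is not cyclic, then there is a score $F$ such that each of the moves strictly increases $sw_F$.*

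*Proof.* Consider the rational vector space with the types as its basis. The nontrivial nonnegative combinations of the effects form a set that avoids $0$ and is closed under addition and positive scaling. By Zorn's Lemma, it lies in a maximal set $C$ with these properties. If $x\ne0$ and $-x\notin C$, then the set generated by $C$ and $x$ still avoids $0$, so $x\in C$. Declaring the elements of $C$ positive therefore orders the space totally. Let $F$ map each type to itself. □

The next lemma allows for groups that repair the same state differently on different occasions. Its proof is the splitting argument known from multi-dimensional energy games (Brázdil, Jančar, & Kučera, 2010; Chatterjee, Doyen, Henzinger, & Raskin, 2010).

**Lemma 2 (Bounded drift).** *Let $e_1,\dots,e_t$ be states, and let $O_j$ be a nonempty set of reallocations of $e_j$. Suppose that every choice of one $e_j'\in O_j$ for each $j$ gives a cyclic set of moves $(e_j,e_j')$. Then there is a finite set $P$ of integer vectors, containing $0$, such that each $p\in P$ has an index $j$ with*
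$$p+[e']-[e_j]\in P\quad\text{for all }e'\in O_j .$$

*Proof.* Call such an index *safe* at $p$. Since $P$ can be translated, it suffices to find a nonempty $P$. We use induction on $\sum_j|O_j|$. If all the $O_j$ are singletons, take a list of effects that sums to zero and let $P$ consist of its partial sums.

Otherwise, split some $O_j$ into two nonempty parts. Replacing $O_j$ by either part preserves the hypothesis, so we obtain sets $P_1$ and $P_2$. Let $Q_a\subseteq P_a$ be the set of vectors at which $j$ is safe for the $a$th part. If some $Q_a$ is empty, then $P_a$ works for the original problem. If not, let
$$P=(P_1+Q_2)\cup(Q_1+P_2).$$

By symmetry, it is enough to consider $p=p_1+q_2$ with $p_1\in P_1$ and $q_2\in Q_2$. If $p_1\notin Q_1$, an index other than $j$ is safe at $p_1$, and it keeps us in $P_1+Q_2$. If $p_1\in Q_1$, then $j$ is safe at $p$: a reallocation from the first part leads into $P_1+Q_2$, and one from the second part leads into $Q_1+P_2$. □

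### 3.3 Rich Societies

To turn a cycle of censuses into endless negotiation, we need a fixed society in which the required groups can always be found. We use a random construction in the spirit of the extension properties of random structures (Fagin, 1976). There are only $\exp(O(n\log n))$ allocations to consider, while each offers $\Omega(n^2)$ independent chances of finding a group.

**Lemma 3 (Rich societies).** *Let $e_1,\dots,e_t$ be states over an extendable domain $\mathcal U$, and let $T$ be the set of types occurring in them. There is an $\varepsilon>0$ such that, for every sufficiently large $n$, some society of $n$ agents over $\mathcal U$ has both of these properties:*

1. *In some allocation $A_0$, each type in $T$ is held by at least $2\varepsilon n$ agents.*
2. *Every allocation in which each type in $T$ is held by at least $\varepsilon n$ agents has, for every $j$, a substate isomorphic to $e_j$.*

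*Proof.* Let $W$ be the finite set of all values taken by the utility functions in $e_1,\dots,e_t$. Let $d$ be the largest number of resources in any of these states. Put $\pi=|W|^{-2^d}$ and $\varepsilon=\pi/(4|T|)$. Assign target types from $T$ to the $n$ agents as evenly as possible, and give each agent a bundle of new resources whose size is that of its target. This defines $A_0$ and a set of at most $dn$ resources.

For each agent $i$ and each nonempty bundle $R$, draw $\xi_i(R)$ from $W$ uniformly and independently. Define $u_i(R)$ in order of increasing $|R|$. Set $u_i(R)=\xi_i(R)$ if this puts the restriction of $u_i$ to $2^R$ in $\mathcal U$. Otherwise use any value that does, which exists by extendability. Induction on the size of bundles gives the following fact.

> (∗) Let $X\subseteq Y$, and let $f\in\mathcal U$ be defined on $2^Y$. Suppose that $u_i$ agrees with $f$ on $2^X$, and that $\xi_i$ agrees with $f$ on $2^Y\setminus2^X$. Then $u_i$ agrees with $f$ on $2^Y$.

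Taking $X=\emptyset$, each agent has its target type with probability at least $\pi$, independently of the others. So the first property holds with probability tending to $1$.

For the second property, fix one of the given states $e$, with agents $1,\dots,k$. The case $k=1$ is trivial, so let $k\geq2$. For large $n$ there is a prime $q\geq k$ between $\varepsilon n/(3k)$ and $\varepsilon n/k$. An *arrangement* consists of:

- an allocation;
- $k$ disjoint lists of $q$ agents each;
- for each $l$ and each agent in list $l$, a bijection between its bundle and the bundle of agent $l$ in $e$.

The set of arrangements does not depend on the random draws, and it has at most $n^{dn}\,n^n\,(d!)^n$ members.

Fix an arrangement. For $a,b\in\mathbb Z_q$, form the group that takes the agent in position $a+lb$ from list $l$, for each $l$. Any two of these $q^2$ groups share at most one agent. The bijections identify the resources of a group with those of $e$. Call the group a *hit* if, for every member $i$, the draws $\xi_i(R)$ equal the values prescribed by $e$ for all subsets $R$ of the group's resources that are not contained in $i$'s own bundle.

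Each group is a hit with probability at least $\pi^k$. If two groups share an agent, the only resources they share are that agent's own. Different groups therefore depend on disjoint sets of draws, and the probability that there is no hit is at most $\exp(-\pi^kq^2)=\exp(-\Omega(n^2))$. By the union bound, with probability tending to $1$ every arrangement has a hit, for each of the $t$ states.

Now take any allocation in which each type in $T$ is held by at least $\varepsilon n$ agents. We can choose the lists and bijections so that the agents in list $l$ value the subsets of their own bundles exactly as agent $l$ does in $e$. By (∗), the substate of a hit is then isomorphic to $e$. □

### 3.4 The Characterisation

**Theorem 1 (Negotiable goals).** *For any goal and any extendable domain $\mathcal U$, the following are equivalent:*

1. *Some local criterion attains the goal on $\mathcal U$.*
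2. *There is no trap over $\mathcal U$.*
3. *Some score enforces the goal on $\mathcal U$.*

*Proof.* (3)⇒(1): Accept a deal if it increases the total score of the agents involved. This criterion is local. Every accepted deal increases $sw_F$, so negotiation terminates, and it can stop only at a maximiser.

(1)⇒(2): Suppose there is a trap. Take $A\in\mathcal X$ and the group provided by Definition 7. Regarded as a society of its own, this group moves from its bad state to a good one by a nonempty sequence of acceptable deals. By locality, the same deals are acceptable in the whole society. They lead back into $\mathcal X$, so we can repeat this forever, which contradicts termination.

(2)⇒(3): Every bad state has a good reallocation, since otherwise it would itself form a trap. Choose a representative of each isomorphism class of bad states. A *policy* selects a good reallocation of each representative, and thus determines a set of moves. If this set is not cyclic for some policy, Lemma 1 gives a score for which no bad state is a maximiser, as required.

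Suppose instead that all policies are cyclic. The policies form a product of finite sets, which is compact by Tychonoff's Theorem. Each cycle involves only finitely many coordinates. Hence there are finitely many bad states $e_1,\dots,e_t$ on which every policy is already cyclic.

Apply Lemma 2, with $O_j$ the set of all good reallocations of $e_j$, to obtain $P$. Apply Lemma 3 with $n$ so large that $\varepsilon n$ exceeds the absolute values of all coordinates of vectors in $P$. Let $\mathcal X$ be the set of allocations whose census lies in $[A_0]+P$. It contains $A_0$. An allocation with census $[A_0]+p$ has a substate isomorphic to $e_j$, where $j$ is safe at $p$. Every good reallocation of that substate leads back into $\mathcal X$. So $\mathcal X$ is a trap, contradicting (2). □

Thus the detour through an auxiliary ordering, which Endriss et al. (2006) used for egalitarian welfare, is essentially the only method there is. Access to names, or to the agents' opinions of each other's bundles, never makes an additional goal attainable on these domains.

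## 4. Envy under Monotonic Utilities

### 4.1 Convergence Result

Theorem 1 tells us to look for a score. For an agent with utility function $u$ and bundle $B$, consider
$$F=\Big(-|B|^2,\ \max\{u(X): X\subseteq B,\ |X|=\lceil |B|/2\rceil\}\Big)\in\mathbb R^2,$$
ordered lexicographically. Call a deal *half-improving* if it involves two agents and increases the sum of their scores.

**Theorem 2 (Half a bundle).** *With monotonic utility functions, any sequence of half-improving deals is finite. If $A$ admits no such deal, then $\mathrm{env}_{ij}(A)\le\lceil|A(j)|/2\rceil$ for all agents $i,j$.*

*Proof.* Each deal increases $sw_F$, so negotiation terminates. In a terminal allocation, bundle sizes differ by at most one. Otherwise, passing a resource from a largest bundle to a smallest one would increase the first coordinate.

Let $Z$ be a subset of $A(j)$ of size $\lceil|A(j)|/2\rceil$ that $j$ values most, and let $X=A(j)\setminus Z$. Suppose that $u_i(X)>u_i(A(i))$. Then $i\ne j$ and $X\neq\emptyset$, and
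$$|X|=\lfloor|A(j)|/2\rfloor\le\lceil|A(i)|/2\rceil\le|A(i)|.$$
Let $i$ receive $X$ in exchange for any $|X|$ of its resources. No bundle changes size. The score of $j$ does not fall, because $j$ keeps $Z$. The second coordinate of $i$'s score was at most $u_i(A(i))$ and is now at least $u_i(X)$. The deal is therefore half-improving, a contradiction. □

This is far weaker than EF1. The rest of this section shows that it is nevertheless optimal.

### 4.2 Testing a Score

Our negative results also cover criteria with bounded deals that are designed for one particular number of agents.

**Definition 8 (Strongly unattainable goals).** *A goal is strongly unattainable on $\mathcal U$ if both of the following hold for every $k\ge2$:*

*(a) There is a trap over $\mathcal U$ in which all the groups called upon have exactly $k$ members. Consequently, no local criterion that terminates in all societies over $\mathcal U$ attains the goal in all those with $k$ agents.*

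*(b) For every sufficiently large $n$, no symmetric local criterion whose deals involve at most $k$ agents attains the goal in all societies over $\mathcal U$ with exactly $n$ agents.*

A resource is *neutral* for an agent if it adds exactly $1$ to the utility of every bundle not containing it. An agent is *plain* if all resources are neutral for it, so that it simply counts resources.

Fix an integer $b\ge1$. In this subsection we make the following assumptions.

- The domain $\mathcal U$ is extendable, is closed under adding neutral resources, and has finitely many types of each size.
- The goal is pairwise.
- The goal is *$b$-balancing*: in a good state, any bundle of at least $b$ resources is less than twice as large as the bundle of every plain agent.

A *test society* has $N$ plain agents, at most two other agents, $p$ *special* resources, and at most $4bN$ further resources that are neutral for everybody. A score $F$ *passes the tests* if for each $p$ there is an $N_0$ such that all maximisers of $sw_F$ are good in every test society with $p$ special resources and $N\ge N_0$.

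**Lemma 4 (Reduction to tests).** *If no score passes the tests, then the goal is strongly unattainable on $\mathcal U$.*

*Proof.* (a) Modify the goal by declaring good all states that do not have exactly $k$ agents. Suppose that a score enforces the modified goal. In a maximiser of $sw_F$, each group of $k$ agents maximises its own total score, so its substate is good. As the original goal is pairwise, the score passes the tests. Hence no score enforces the modified goal, and Theorem 1 gives the claim.

(b) Suppose that such criteria $\Phi_n$ exist for infinitely many $n$. By symmetry, each is a set of isomorphism classes of moves in which every agent changes its bundle. There are countably many such classes. Passing to a subsequence, we may assume that each is either eventually accepted or eventually rejected.

The set $M$ of eventually accepted moves is not cyclic. Otherwise, all the moves of some cycle would be accepted by $\Phi_n$ for large $n$. In the society of Lemma 3, we could then perform these moves in cyclic order forever, because the census would stay within a bounded distance of $[A_0]$. So Lemma 1 gives a score $F$ that increases along every move in $M$.

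We show that $F$ passes the tests. Suppose that $A$ is a bad maximiser in a test society, and fix a pair of agents with a bad substate. From the plain agents, set aside the members of this pair, those holding special resources, and those holding more than $8b$ other resources. At least $N/2-p-2$ remain. If $N$ is large enough, $k$ of these hold the same number $x$ of resources.

Enlarge the society to $n$ agents by adding plain agents, each with $x$ new resources that are neutral for everybody. The state is still bad, so $\Phi_n$ accepts a deal among at most $k$ agents. The added agents are interchangeable with the $k$ agents just found, so this deal is isomorphic to a deal from $A$ in the test society. There are finitely many of those, so one of them is accepted for infinitely many $n$ and lies in $M$. It increases $sw_F$, which contradicts the maximality of $A$. Thus $F$ passes the tests, contrary to the hypothesis. □

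A *reduct* of a type is obtained by keeping some of its resources and adding any number of neutral ones. A reduct of a reduct is again a reduct.

**Lemma 5 (Normal form).** *Suppose that $F$ passes the tests. After subtracting an affine function of the size from $F$, which changes no maximisers, the following hold:*

1. *All plain types have score at most $0$, and the plain type of some size $z$ with $2b\le z\le4b$ has score $0$.*
2. *Every type has a reduct of size less than $8b$ with at least the same score.*

*Proof.* Let $f(y)$ be the score of the plain type of size $y$. Choose integers $0\le z'<2b\le z\le4b$ that maximise the value at $2b-\frac12$ of the affine function agreeing with $f$ at $z'$ and $z$. This function is at least $f$ on $\{0,\dots,4b\}$, since a point above it could replace $z'$ or $z$. After subtracting it, we have $f\le0$ on this range and $f(z')=f(z)=0$.

Suppose that $f(y)>0$ for some $y>4b$. Take $N$ plain agents and $2bN$ resources, where $N$ is a large multiple of $y-z'$. Some allocation uses only the sizes $z'$ and $y$, and its total score is positive. So every maximiser contains a bundle of more than $4b$ resources. It also contains one of at most $2b$, and is therefore bad. This contradiction proves the first claim.

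For the second claim, take an agent of type $\tau$ and $N$ plain agents, each holding $z$ resources that are neutral for everybody. For large $N$, a maximiser in this society is good and leaves some plain agent with at most $z$ resources. All of its bundles then have size less than $8b$. Its total score is at least $F(\tau)$, and the plain agents contribute at most $0$. The remaining agent therefore has a reduct of $\tau$ with score at least $F(\tau)$. □

Call a type *settled* if its size is less than $8b$ and none of its reducts has a higher score. There are finitely many settled types, and the plain type of size $z$ is one of them. By Lemma 5, on any nonempty family of types that is closed under taking reducts, $F$ attains its maximum at a settled type.

To *complete* a state will mean to add sufficiently many plain agents, each holding $z$ new resources that are neutral for everybody. No reallocation can increase the score of any of these agents.

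### 4.3 Impossibility Result

The obstacle is that an agent can envy a bundle while seeing nothing special in any half of it. To benefit, it must take a majority, which leaves the owner with a minority. The envious agent must then gain more score than the owner loses, and its gain is in turn at risk of being lost in the same way.

**Theorem 3 (Less than half a bundle).** *Let $b\ge1$ and $0<\alpha\le1$. Consider the goal*
$$\mathrm{env}^{\alpha}_{ij}(A)\le\lceil|A(j)|/2\rceil-1\quad\text{for all }i,j\text{ with }|A(j)|\ge b .$$
*This goal is strongly unattainable on the monotonic utility functions. For $\alpha=1$, it is strongly unattainable even on the monotonic submodular functions.*

*Proof.* First let $\alpha=1$. A state is bad exactly when some agent prefers every strict majority of some bundle of size at least $b$ to its own bundle. The goal is pairwise and $b$-balancing.

Put $K=8b$, and let $\mathcal U$ consist of the functions
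$$u(R)=K\cdot h(R)+|R|,$$
where the *level function* $h$ is monotonic, takes values in $\{0,\dots,K\}$, and has $h(\emptyset)=0$. This domain meets the assumptions of Section 4.2. Suppose that a score $F$ passes the tests, and put it in normal form.

Write $c(y)=\lceil y/2\rceil-1$. Let $H_r(\tau)$ be the highest score of a reduct of $\tau$ that keeps at most $r$ of its resources. For a settled type $\tau$ of size $y\ge b$, define its *exposure* to be
$$F(\tau)-H_{c(y)}(\tau)\ \ge\ 0 .$$
Let $y_1<\dots<y_L$ be the sizes, from $b$ upwards, for which a settled type exists. Then $1\le L<K$ and $y_L\ge z\ge2b$. For each $l$, let $\nu_l$ be a settled type of size $y_l$ with the greatest exposure, and call this exposure $V_l$.

Let $\tau_0$ be the plain type of size $z$. We construct settled types $\tau_1,\dots,\tau_L$ such that the levels of $\tau_l$ are at most $l$ and:

- **(i)** $F(\tau_l)>F(\tau_{l-1})+V_l$.
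- **(ii)** If $r\le y_l/2$, every reduct of $\tau_l$ that keeps at most $r$ resources is a reduct of $\tau_{l-1}$ that keeps at most $r$ resources.

To construct $\tau_l$, take an agent $i$ of type $\tau_{l-1}$, with bundle $B$ and level function $h$. Take also an agent $j$ of type $\nu_l$, with bundle $C$. Let the resources outside $C$ be neutral for $j$. Extend the level function of $i$ by
$$h'(R)=\begin{cases} l&\text{if }|R\cap C|>y_l/2,\\ h(R\cap B)&\text{otherwise,}\end{cases}$$
and complete the state. Every strict majority of $C$ is worth at least $Kl$ to agent $i$, whereas $B$ is worth less than $K(l-1)+K$. So the state is bad, and some reallocation has a higher total score.

In this reallocation, $i$ must hold a strict majority of $C$. Otherwise every agent would have a reduct of its former, settled type, and nobody's score would rise. Hence $j$ keeps at most $c(y_l)$ of its resources, and its score falls by at least $V_l$. The new type of $i$ therefore has a score above $F(\tau_{l-1})+V_l$.

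Let $\tau_l$ be a settled reduct of this new type with at least the same score. Then (i) holds. On the subsets of any set of at most $y_l/2$ resources, $h'$ agrees with $h(\,\cdot\cap B)$. This gives (ii).

Now consider $\tau_L$. By (i), it is not a reduct of the settled type $\tau_{L-1}$. As $\tau_L$ is a reduct of itself, (ii) shows that its size exceeds $y_L/2\ge b$. So its size is $y_l$ for some $l$. Since $c(y_l)\le y_m/2$ for all $m\ge l$, repeated use of (ii) gives
$$H_{c(y_l)}(\tau_L)\le H_{c(y_l)}(\tau_{l-1})\le F(\tau_{l-1}).$$
By (i), the exposure of $\tau_L$ is thus at least $F(\tau_L)-F(\tau_{l-1})>V_l$. This contradicts the definition of $V_l$. By Lemma 4, the goal is strongly unattainable on $\mathcal U$.

It remains to change the scale of the utilities. Applying one fixed strictly increasing map to all utility values preserves envy counts. It also lets us translate traps and local criteria, including symmetric ones, between the two scales.

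For $u\in\mathcal U$, the function $1-2^{-u}$ is monotonic and submodular. Indeed, adding a resource increases $u$ by at least $1$, so for distinct $r,r'\notin R$ we have
$$2^{-u(R\cup\{r\})}+2^{-u(R\cup\{r'\})}\le2^{-u(R)}\le 2^{-u(R)}+2^{-u(R\cup\{r,r'\})}.$$
This proves the submodular case.

For general $\alpha$, use the monotonic function $v=(2/\alpha)^u-1$. As $u$ takes nonnegative integer values, $\alpha\, v(X)>v(Y)$ holds exactly when $u(X)>u(Y)$. So $\mathrm{env}^\alpha$ for the new functions equals $\mathrm{env}$ for the old ones. □

Taking $b=2c+1$ shows that envy-freeness up to $c$ resources is strongly unattainable for every constant $c$. This is not because fair allocations are missing. Every group in our traps has an EF1 reallocation, and so does the society as a whole (Lipton et al., 2004).

Part (b) of Definition 8 makes the theorem a counterpart, for envy, of the necessity theorems of Endriss et al. (2006). Even if the number of agents is known in advance, symmetric criteria cannot guarantee EF1 with any fixed bound on the number of participants in a deal.

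## 5. Additive Scenarios

For nonnegative additive utilities, EF1 is attainable. Give an agent with utility $u>0$ the score $(1,\log u)$, give an agent with utility $0$ the score $(0,0)$, and order the scores lexicographically. The maximisers are EF1 (Caragiannis et al., 2019).

It is natural to hope that a more elaborate score could deliver EFX, since any two agents can always divide their joint holdings in an EFX manner (Plaut & Roughgarden, 2020). The next theorem rules this out.

**Theorem 4 (Additive scenarios).** *For $(\sqrt5-1)/2<\alpha\le1$, the goal of being $\alpha$-EFX is strongly unattainable on the additive utility functions with positive values.*

*Proof.* Since $\alpha^2+\alpha>1$, there are $0<\theta<\alpha$ and $J\ge1$ such that $\alpha(\theta+\dots+\theta^J)>1$. Let $b=\max\{6,J\}$. Put $w_j=w_0\theta^j$, with $w_0$ so large that $w_J>1$ and
$$\alpha w_{j-1}>w_j+8b\qquad(1\le j\le J).$$

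Consider the additive functions whose values for single resources lie in $\{1,w_0,\dots,w_J\}$. The assumptions of Section 4.2 hold. In particular, the goal is $b$-balancing because $\alpha(y-1)>y/2$ for $y\ge6$. By Lemma 4, it suffices to show that no score passes the tests. Suppose that $F$ does, and put it in normal form.

For a settled type $\tau$ of size at least $2$ and one of its resources $r$, define the *loss* to be $F(\tau)$ minus the highest score of a reduct that does not keep $r$. Let $V\ge0$ be the greatest loss, attained by a type $\nu$ and a resource $r^*$.

For $M\subseteq\{w_0,\dots,w_J\}$, let $H(M)$ be the highest score of a type that has at most one resource of each value in $M$ and otherwise only neutral resources. Write $\langle w\rangle$ for the type consisting of a single resource of value $w$. For $w\notin M$, we have
$$H(M\cup\{w\})>H(M)+V\quad\Longrightarrow\quad H(M\cup\{w\})=F(\langle w\rangle).\tag{1}$$
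To see this, take a settled type attaining $H(M\cup\{w\})$. It must contain the resource of value $w$, and giving up that resource costs it more than $V$. So its size is $1$.

Next we show that
$$H(\{w_{j-1},w_j\})>H(\{w_j\})+V\qquad(1\le j\le J).\tag{2}$$
Take an agent $i$ whose type is settled and attains $H(\{w_j\})$. Its utility is at most $w_j+8b$. Take a second agent of type $\nu$, and let $i$ value $r^*$ at $w_{j-1}$. Apart from this, let each agent regard the other's resources as neutral, and complete the state.

As $\nu$ has a resource other than $r^*$, this state is not $\alpha$-EFX. So some reallocation has a higher total score. It must give $r^*$ to $i$, since otherwise nobody's score rises. The second agent then loses at least $V$, so $i$ gains more than $V$. This proves (2).

Let $M_j=\{w_j,\dots,w_J\}$. We show by downward induction that $H(M_j)=H(\{w_j\})$, which is trivial for $j=J$. If it holds for some $j\ge1$, then (2) gives
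$$H(M_{j-1})\ge H(\{w_{j-1},w_j\})>H(M_j)+V.$$
By (1), $H(M_{j-1})=F(\langle w_{j-1}\rangle)$, and so $H(M_{j-1})=H(\{w_{j-1}\})$. The last step of the induction yields $H(M_0)=F(\langle w_0\rangle)$.

Finally, take an agent $i$ of type $\langle w_0\rangle$ and sufficiently many plain agents with $z$ resources each. Let $i$ value $J$ of the resources of one plain agent at $w_1,\dots,w_J$, and let it regard the plain agents' other resources as neutral. Since $H(M_0)=F(\langle w_0\rangle)$, no agent's score can rise, so this allocation maximises $sw_F$. But $z>J$ and $\alpha(w_1+\dots+w_J)>w_0$, so it is not $\alpha$-EFX. Hence $F$ fails the tests. □

The theorem also constrains existence proofs. No sum of scores of the agents' own bundles has maximisers that are always $\alpha$-EFX for a factor above $(\sqrt5-1)/2$. This includes lexicographic scores that depend on the entire list of values in a bundle.

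## 6. Conclusion

We have studied which goals can be guaranteed when deals are judged only by their participants and may occur in any order. Specifically, we have proved the following results:

- On an extendable domain, a goal is attained by a local criterion exactly when it is enforced by a sum of scores of the agents' own bundles. Otherwise there is a trap (Theorem 1).
- With monotonic utilities, bilateral deals can limit the envy count towards a bundle of $y$ resources to $\lceil y/2\rceil$ (Theorem 2).
- The bound $\lceil y/2\rceil-1$ is strongly unattainable, even for large bundles only. This remains true if we either restrict utilities to submodular functions or allow any fixed multiplicative error (Theorem 3).
- With positive additive utilities, $\alpha$-EFX is strongly unattainable for $\alpha>(\sqrt5-1)/2$ (Theorem 4).

The negative results concern the worst order of deals, and the societies that witness them are very large. They leave open how negotiation behaves when groups meet at random. They also do not cover criteria that both know the size of the society and treat a named agent as a coordinator. Finally, we do not know the best attainable factor in Theorem 4, or the best attainable multiplicative approximation of EF1 for subadditive utilities. By Theorem 1, both are now questions about scores alone.

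## References

Amanatidis, G., Markakis, E., & Ntokos, A. (2020). Multiple birds with one stone: Beating 1/2 for EFX and GMMS via envy cycle elimination. *Theoretical Computer Science, 841*, 94–109.

Brázdil, T., Jančar, P., & Kučera, A. (2010). Reachability games on extended vector addition systems with states. In *Proceedings of ICALP 2010*.

Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A. D., Shah, N., & Wang, J. (2019). The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation, 7*(3).

Chatterjee, K., Doyen, L., Henzinger, T. A., & Raskin, J.-F. (2010). Generalized mean-payoff and energy games. In *Proceedings of FSTTCS 2010*.

Chevaleyre, Y., Endriss, U., & Maudet, N. (2017). Distributed fair allocation of indivisible goods. *Artificial Intelligence, 242*, 1–22.

Endriss, U., & Maudet, N. (2004). Welfare engineering in multiagent systems. In *Engineering Societies in the Agents World IV*. Springer.

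Endriss, U., Maudet, N., Sadri, F., & Toni, F. (2006). Negotiating socially optimal allocations of resources. *Journal of Artificial Intelligence Research, 25*, 315–348.

Fagin, R. (1976). Probabilities on finite models. *Journal of Symbolic Logic, 41*(1), 50–58.

Gopalakrishnan, R., Marden, J. R., & Wierman, A. (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research, 39*(4), 1252–1296.

Lensberg, T. (1987). Stability and collective rationality. *Econometrica, 55*(4), 935–961.

Lipton, R. J., Markakis, E., Mossel, E., & Saberi, A. (2004). On approximately fair allocations of indivisible goods. In *Proceedings of the 5th ACM Conference on Electronic Commerce*.

Liu, X., Kempe, D., & Micha, E. (2026). Learning fair allocation of indivisible items from limited feedback. arXiv:2606.31457.

Plaut, B., & Roughgarden, T. (2020). Almost envy-freeness with general valuations. *SIAM Journal on Discrete Mathematics, 34*(2), 1039–1068.

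Ramezani, S., & Endriss, U. (2010). Nash social welfare in multiagent resource allocation. In *Agent-Mediated Electronic Commerce*. Springer.

Yuen, S. M., & Suksompong, W. (2023). Extending the characterization of maximum Nash welfare. *Economics Letters, 224*, 111030.
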